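# A Percentile Bootstrap for Sensitivity Analysis That Is Valid at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Small and Bhattacharya showed that the percentile bootstrap gives asymptotically valid confidence intervals in the marginal sensitivity model. Later work made the intervals sharp, but the guarantees remained asymptotic. For bounded outcomes, we construct a percentile bootstrap interval that covers the sharp identified set at every sample size, although the propensity score is estimated. Each replicate costs one weighted logistic regression. If the logistic model is correct, coverage needs no condition on overlap, dimension or the covariate distribution. If it is misspecified, a known bound on the covariates suffices and cannot be dropped. With a correct model and accurate outcome fits, the guarantee has no first-order cost: the confidence limits attain the efficiency bound of the logistic model. We also find and attain the optimal rate under arbitrarily weak overlap and for a diverging sensitivity parameter.

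## 1. Introduction

Inverse probability weighting (IPW) corrects for missing outcomes or nonrandom treatment when selection is explained by measured covariates. The data cannot confirm that it is. The marginal sensitivity model of Tan (2006) therefore allows the odds of selection to be wrong by a factor of at most $\Lambda$.

Zhao, Small and Bhattacharya (2019), henceforth ZSB, obtained confidence intervals in this model by taking bootstrap percentiles of the largest and smallest IPW estimates. Their main theorem gives asymptotic coverage of at least $1-\alpha$. It assumes a logistic working model of fixed dimension, covariates with all exponential moments, and an outcome with four moments.

Dorn and Guo (2023) showed that the ZSB interval is usually too wide even in the limit, and found the sharp bounds. Dorn, Guo and Kallus (2025) estimated these bounds with the nonparametrically efficient variance, and Tan (2024) treated sparse high-dimensional models. All of these guarantees are limit theorems that restrict how small the propensity score can be. The restriction matters. In the simulation of ZSB, with a binary outcome and some small propensity scores, a nominal error rate of 10% rises to 33.7% as $\Lambda$ grows.

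We replace asymptotic coverage by finite-sample coverage. We still take percentiles of bootstrap replicates, but each replicate now has the form

$$\text{weighted mean of IPW scores}\;+\;\text{one pseudo-observation}\;+\;\text{log-likelihood gain of a logistic refit}.$$

The resulting interval has the following properties.

1. **Coverage.** It contains the sharp identified set with probability at least $1-\alpha$, for every sample size, dimension and $\Lambda$, however poor the nuisance estimates are (Theorem 4.3). This includes the misspecified parametric sensitivity model of ZSB when the covariates have a known bound.
2. **Efficiency.** With a correct logistic model and accurate outcome fits, no valid confidence limit is asymptotically closer to the sharp bound (Theorems 4.4 and 4.5). The variance is at most that of Dorn, Guo and Kallus, and typically smaller.
3. **Weak overlap.** The interval adapts to the lower tail of the propensity score and attains the optimal rate, uniformly in $\Lambda$. In the worst case, the sensitivity parameter divides the effective sample size by $\Lambda$ (Theorem 4.6).

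To our knowledge, no earlier interval for this model with an estimated propensity score is both valid in finite samples and asymptotically efficient. We assume a bounded outcome. Some such restriction is unavoidable in finite samples (Bahadur and Savage, 1956).

Two ingredients are borrowed. The score is a trimmed version of that of Dorn, Guo and Kallus. The pseudo-observation comes from an inequality conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026). Together they would handle a known propensity score. The new ingredient is the third term. We show that the gain of a suitably weighted logistic regression pays for the entire error of the estimated propensity score, and is of second order when the fits are good.

Sections 2 and 3 set up the problem. Section 4 treats the mean response and Section 5 the average treatment effect. Section 6 gives extensions, and Section 7 discusses related work and limitations. Longer proofs are in the appendices.

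## 2. The Missing Data Problem

Let $(A,X,Y)$ have law $F$, where $A\in\{0,1\}$ indicates response, $X\in\mathscr X\subseteq\mathbb R^d$ and $Y\in[0,1]$. We observe $N$ independent copies of $Z=(A,X,AY)$, whose law is $P$. The target is $\mu=\mathbb E Y$.

The logistic propensity score, odds of nonresponse and likelihood are

$$e_\beta(x)=\frac1{1+\exp(-\beta'x)},\qquad o_\beta=\frac{1-e_\beta}{e_\beta},\qquad p_\beta(a\mid x)=e_\beta(x)^a\{1-e_\beta(x)\}^{1-a}.$$

We write $e,o,p$ for these functions at the population coefficient $\beta_0$ defined below, and $\tilde e,\tilde o,\tilde p$ for them at an estimate $\tilde\beta$. Arguments are often omitted. The norm $\|\cdot\|_2$ is that of $L^2(P)$, and $z=\Phi^{-1}(1-\alpha/2)$.

## 3. Sensitivity Models

**Definition 3.1.** Fix $\Lambda\ge1$. Both models below require

$$\mathbb P(A=0\mid X,Y)=o(X)\exp\{h(X,Y)\}\,\mathbb P(A=1\mid X,Y)\quad\text{for some }h\text{ with }|h|\le\log\Lambda.\tag{3.1}$$

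- In **Model I**, $\mathbb P(A=1\mid X)=e_{\beta_0}(X)$ for some $\beta_0\in\mathbb R^d$. The law of $X$ is arbitrary. Put $\Gamma=1$.
- In **Model II**, the logistic model may be wrong, and $\beta_0$ solves $\mathbb E[X\{A-e_{\beta_0}(X)\}]=0$. The set $\mathscr X$ is known and bounded. Put $\Gamma=\Lambda$.

Model II is the parametric marginal sensitivity model of ZSB, with bounded covariates. Neither model bounds $\beta_0$. In both, (3.1) implies that for $a\in\{0,1\}$ and bounded $u$,

$$\mathbb P(A=a\mid X)\le\Gamma\,p(a\mid X),\qquad \mathbb E[(1-A)u(X,Y)]=\mathbb E[A\,o\exp(h)\,u(X,Y)].\tag{3.2}$$

Let $\psi^-$ and $\psi^+$ be the infimum and supremum of $\mu$ over the laws $F$ in the model that induce $P$. We call $[\psi^-,\psi^+]$ the *sharp identified set*. For $q:\mathscr X\to[0,1]$, define

$$T_q=q+\Lambda(Y-q)_+-\Lambda^{-1}(q-Y)_+\in[0,\Lambda],\qquad \Psi(q)=\mathbb E[AY+(1-A)q+Ao\,(T_q-q)].$$

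**Proposition 3.2.** *In both models, $\psi^+=\min_q\Psi(q)$, and some $F$ attains $\psi^+$. In Model I, a minimizer is the $\Lambda/(1+\Lambda)$ quantile $q^*(x)$ of $Y$ given $X=x$, $A=1$.*

For Model I this is known (Dorn and Guo, 2023; Dorn, Guo and Kallus, 2025; Tan, 2024), and the same argument covers Model II.

Write $\nu(x)=\mathbb E[Y\mid X=x,A=1]$ and $\rho_q(x)=\mathbb E[T_q\mid X=x,A=1]$. In Model I, $\Psi(q)=\mathbb E[e\nu+(1-e)\rho_q]$.

**Remark 3.3.** The upper endpoint targeted by ZSB is

$$t^+=\sup_{|h|\le\log\Lambda}\frac{\mathbb E[AY\{1+o\exp(h)\}]}{\mathbb E[A\{1+o\exp(h)\}]}.$$

For a constant $t$ we have $\Psi(t)-t=\sup_h\mathbb E[A(Y-t)\{1+o\exp(h)\}]$, so $\Psi(t^+)=t^+$. The best constant $q$ is therefore already at least as tight as $t^+$.

## 4. Confidence Interval for the Mean Response

We construct an upper limit $U$. The lower limit $L$ is one minus the upper limit for the outcome $1-Y$.

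### 4.1. The Scores

Split the data into a pilot sample of size $m$ and a main sample $Z_1,\dots,Z_n$, so that $N=m+n$. From the pilot, compute in any way a vector $\tilde\beta$, a number $\tau>0$, and functions $q,r,f$ on $\mathscr X$ with

$$0\le q,r\le1,\qquad |f|\le\frac{\tau}{4\Gamma}.\tag{4.1}$$

In Model II, we also require that $r=q$ and that $f(x)=\gamma'x$ is linear.

The function $q$ estimates the minimizer of $\Psi$. In Model I, $r$ estimates $\rho_q$. The function $f$ gives a control variate, and $\tau$ controls trimming. Constant $q=r$ and $f=0$ are always allowed. Throughout, expectations of functions of $Z$ hold the pilot fixed.

Let $\kappa(x)=1\{\tau\tilde e(x)\ge4\Gamma\Lambda\}$. Define the score and the regression weight by

$$W=AY+(1-A)(1-\kappa+\kappa r)+A\kappa\tilde o\,(T_q-r)+f\,(A-\tilde e),\tag{4.2}$$

$$w=\tau-J_1-J_2,\qquad J_1=\frac{A\kappa\,(T_q-r)}{\tilde e},\qquad J_2=(2A-1)\,\tilde p\,f.\tag{4.3}$$

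Where $\kappa=0$, a missing outcome is replaced by its largest possible value. Since $|J_1|,|J_2|\le\tau/(4\Gamma)$, we have $\tau/2\le w\le3\tau/2$ and $|W|\le1+\tau/2$.

Set $c=2$ in Model I and $c=2+\sup_{x\in\mathscr X}|\tilde\beta'x|$ in Model II. The pseudo-observation is $M=1+2\tau c$.

### 4.2. The Percentile Bootstrap

Draw $(D_0,\dots,D_n)$ uniformly from the probability simplex, and compute

$$R^*=D_0M+\sum_{i=1}^nD_iW_i+\sup_{\beta\in\mathbb R^d}\sum_{i=1}^nD_iw_i\log\frac{p_\beta(A_i\mid X_i)}{\tilde p(A_i\mid X_i)}.\tag{4.4}$$

The last term comes from a logistic regression with positive weights $D_iw_i$, which is a concave maximization. Write $\mathbb P^*$ for probability given the data, and set

$$U=\inf\{t:\mathbb P^*(R^*\le t)\ge1-\alpha/2\}.$$

We use the following result. Appendix B includes its proof for completeness.

**Lemma 4.1** (Vlassis and Thomas, 2026). *Let $V_1,\dots,V_n$ be i.i.d., with $V_i\le M$ and finite mean $v$. Put $K=\mathbb P^*(D_0M+\sum_iD_iV_i\ge v)$. Then $\mathbb P(K\le u)\le u$ for all $u\in[0,1]$.*

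Applying the lemma to $W$ is not enough, because the error in $\tilde e$ can push $\mathbb EW$ below $\psi^+$. We apply it to an unobservable variable instead. Let $W^\circ$ be (4.2) with $(\tilde o,\tilde e)$ replaced by $(o,e)$ and with $\kappa$ unchanged.

**Proposition 4.2.** *Let $V=W+w\min\{\log(p/\tilde p),c\}$. In both models, and for every pilot, $V\le M$ and $\mathbb EV\ge\mathbb EW^\circ\ge\psi^+$.*

**Theorem 4.3** (Finite-sample coverage). *For all $n,d\ge1$, $\Lambda\ge1$ and $\alpha\in(0,1)$, and every $F$ in Model I or Model II,*

$$\mathbb P(U<\psi^+)\le\frac\alpha2,\qquad\mathbb P(L>\psi^-)\le\frac\alpha2.$$

*Hence $[L,U]$ contains the sharp identified set, and so contains $\mu$, with probability at least $1-\alpha$.*

*Proof.* Condition on the pilot. Taking $\beta=\beta_0$ in (4.4) and using $w>0$ gives $R^*\ge D_0M+\sum_iD_iV_i$. If $U<\mathbb EV$, then $K\le\mathbb P^*(R^*\ge\mathbb EV)\le\alpha/2$. By Lemma 4.1 this has probability at most $\alpha/2$. Proposition 4.2 gives the claim for $U$, and the claim for $L$ follows by symmetry. ∎

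The first step is the minimax argument of ZSB, applied to $\beta$ as well as to $h$.

A finite number $B$ of replicates also suffices. Use the $k$th largest replicate, with $k=\lfloor\alpha(B+1)/2\rfloor\ge1$. By Lemma 4.1, its error probability is at most $\int_0^1\mathbb P\{\mathrm{Bin}(B,u)<k\}\,du=k/(B+1)\le\alpha/2$.

### 4.3. Sharpness and Efficiency

The remaining assumptions concern only the length of the interval. Given a floor $\tau_0$, we choose $\tau$ as follows.

> Take the smallest $\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots\}$ for which at most $\tau$ pilot units have $\tau\tilde e(X_i)<4\Gamma\Lambda$.

**Assumption 1.** The law of $(A,X)$ is fixed, $\mathbb E\|X\|^2<\infty$, and $\mathbb EXX'$ is nonsingular. The pilot satisfies $n/\log n\le m\le n$ and $\|\tilde\beta-\beta_0\|=O_P(m^{-1/2})$. The number $\tau$ follows the rule above, with $\log n\le\tau_0\le\sqrt n$ for large $n$.

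The maximum likelihood estimate has the required rate. We measure the first-order dependence of the score on $\beta$ by

$$\zeta=\big\|\mathbb E[\{A\kappa o\,(T_q-r)+e(1-e)f\}X]\big\|.$$

**Theorem 4.4.** *Fix $\Lambda$ and a law in Model I or Model II. Let Assumption 1 hold with $\tau_0=\sqrt n/\log^2n$. Suppose that $\zeta=o_P(1/\log n)$, and that $q,r,f$ converge in probability in $L^2(P)$ to fixed functions $\bar q,\bar r,\bar f$. Assume either*

1. *$m=\lceil n/\log n\rceil$ and $\mathbb E[(1/e)\log(1/e)]<\infty$, or*
2. *$m\asymp n$ and $\mathbb E[1/e]<\infty$.*

*Let $\varphi$ be the centered version of $AY+(1-A)\bar r+Ao(T_{\bar q}-\bar r)+\bar f(A-e)$, and let $s^2=\mathbb E\varphi^2$. Then*

$$U\le\Psi(q)+\frac1n\sum_{i=1}^n\varphi(Z_i)+\frac{zs}{\sqrt n}+o_P(n^{-1/2}).\tag{4.5}$$

To first order, then, $U$ is no larger than a Wald limit for $\Psi(q)$.

In Model II the overlap conditions hold automatically. There $\kappa\equiv1$ with probability tending to one, and $\zeta$ is small when $\gamma$ estimates $-H^{-1}\mathbb E[Ao(T_q-q)X]$, where $H=\mathbb E[e(1-e)XX']$.

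In Model I, put

$$\rho^*=\rho_{q^*},\qquad\gamma^*=H^{-1}\mathbb E[e(1-e)(\rho^*-\nu)X],\qquad f^*(x)=\rho^*(x)-\nu(x)-\gamma^{*\prime}x.$$

If $\bar f$ is $0$ or $f^*$, then $\zeta\le C(\|r-\rho_q\|_2+\|f-\bar f\|_2)$. Logarithmic rates therefore suffice for $r$ and $f$.

Let $\varphi^*$ and $s^*$ be $\varphi$ and $s$ at the limits $(q^*,\rho^*,f^*)$. Call an upper limit $U'$ based on all $N$ observations *valid* if $\mathbb P(\mu\le U')\ge1-\alpha/2$ throughout Model I.

**Theorem 4.5** (Efficiency). *Fix $\Lambda$ and a law in Model I with $\mathbb E\|X\|^2<\infty$, nonsingular $H$ and $0<s^*<\infty$. Suppose that $q^*(X)$ is almost surely unique. Then all valid limits satisfy, for every $t>0$,*

$$\liminf_{N\to\infty}\mathbb P\{\sqrt N(U'-\psi^+)\ge t\}\ge\Phi(z-t/s^*).$$

*The limit $U$ attains this bound in case 1 of Theorem 4.4, provided that $(\bar q,\bar r,\bar f)=(q^*,\rho^*,f^*)$ and $\Psi(q)-\psi^+=o_P(n^{-1/2})$.*

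If $Y$ has a bounded conditional density, then $\Psi(q)-\psi^+\le C\|q-q^*\|_2^2$. The last condition then follows from the usual $o_P(n^{-1/4})$ rate, here required of the pilot.

The influence function of Dorn, Guo and Kallus is $\varphi^*-f^*(A-e)$. The two terms are orthogonal, so its variance is

$$s^{*2}+\mathbb E[e(1-e)f^{*2}].$$

Our variance is strictly smaller unless $\rho^*-\nu$ is linear in $x$. The gain comes from using the logistic model, as it does for the effect on the treated (Hahn, 1998; Chen, Hong and Tarozzi, 2008).

### 4.4. Weak Overlap and Large Sensitivity Parameters

We now work in Model I with no overlap condition. Both $\Lambda$ and the conditional law of $Y$ may change with $N$. Let $\omega\in(0,1]$ be the unique solution of

$$\omega=\mathbb E\min\Big\{\frac{\Lambda}{N\omega\,e(X)},\,1\Big\}.\tag{4.6}$$

**Theorem 4.6** (Optimal rate).

*(a) Let Assumption 1 hold with $m\asymp n$, and let $\|f\|_2$ and $\sup_x\rho_q(x)$ be $O_P(1)$. Suppose that $\tau_0=\sqrt n$, or that $\tau_0=\sqrt n/\log^2n$ and $\zeta=O_P(1/\log n)$. Then*

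$$U-\psi^+\le\{\Psi(q)-\psi^+\}+O_P(\omega).$$

*(b) Fix any $N$, $\Lambda$, $\eta\in(0,1)$ and law of $(A,X)$ in Model I. If $Y$ is Bernoulli with mean $1/(4\Lambda)$ given $X$ and $A=1$, then every valid limit satisfies*

$$\mathbb P(U'-\psi^+\ge c_1\eta\omega)\ge1-\alpha/2-\eta,\qquad c_1=\tfrac3{16}\,\mathbb P(A=0).$$

*The same inequality holds with $c_1=v_0\Lambda^{-3/2}$ at every law with $\mathrm{Var}(Y\mid X,A=1)\ge v_0$.*

The condition on $\rho_q$ is automatic for bounded $\Lambda$. It holds at $q=q^*$ for every $\Lambda$, because $\rho^*\le1$. For $\Lambda/N\to0$, equation (4.6) gives the following rates.

| Lower tail of the propensity score | Order of $\omega$ |
|---|---|
| $\mathbb E[1/e]<\infty$ | $(\Lambda/N)^{1/2}$ |
| $\mathbb P(e<t)\asymp t$ | $\{(\Lambda/N)\log(N/\Lambda)\}^{1/2}$ |
| $\mathbb P(e<t)\asymp t^a$, $0<a<1$ | $(\Lambda/N)^{a/(1+a)}$ |

The procedure does not need to know which case applies. The lower bound holds even when the propensity score is known.

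## 5. Confidence Interval for the Average Treatment Effect

Let $A$ be a treatment, let $Y(0),Y(1)\in[0,1]$ be potential outcomes, and let $\Delta=\mathbb EY(1)-\mathbb EY(0)$. Assume that Definition 3.1 holds for each potential outcome.

Then $(A,X,Y(1))$ and $(1-A,-X,1-Y(0))$ are two missing data problems with the same $\beta_0$ and the same likelihood. Their means sum to $\Delta+1$. Construct $(W^a,w^a,M^a)$ for each arm $a$, using a common $\tilde\beta$. Let $U_\Delta$ be the percentile of (4.4) with

$$W=W^1+W^0-1,\qquad w=w^1+w^0,\qquad M=M^1+M^0-1.$$

Let $L_\Delta$ be minus the upper limit for the outcomes $1-Y(a)$.

**Corollary 5.1.** *For every sample size, $[L_\Delta,U_\Delta]$ contains the identified set of $\Delta$ with probability at least $1-\alpha$. If both arms satisfy the conditions of Theorem 4.4, then (4.5) holds for $U_\Delta$, with center $\Psi^1(q^1)+\Psi^0(q^0)-1$ and $\varphi=\varphi^1+\varphi^0$.*

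*Proof.* For coverage, repeat the proof of Theorem 4.3 with $V=V^1+V^0-1$. For the expansion, the joint replicate is at most the sum of the two separate replicates minus one. Apply (A.7) to each, and then apply the multiplier central limit theorem to $\varphi^1+\varphi^0$. ∎

## 6. Extensions

### 6.1. The Region of Zhao, Small and Bhattacharya

The theorem of ZSB also covers their larger region, whose upper endpoint is $t^+$. This statement has a finite-sample version in Model II.

Choose $\tau$ so large that $\kappa\equiv1$ on $\mathscr X$, and let $U(t)$ be the limit obtained with $q=r\equiv t$. At $t=t^+$ we have $\mathbb EW^\circ=\Psi(t^+)=t^+$. The proof of Theorem 4.3 then shows that

$$\sup\{t\in[0,1]:U(t)\ge t\}\ge t^+$$

with probability at least $1-\alpha/2$. The lower endpoint is symmetric.

### 6.2. Nonparametric Propensity Scores

Replace the linear functions in Model I by a known class $\mathcal G$ containing $g_0=\operatorname{logit}\mathbb P(A=1\mid X=\cdot)$. Use a pilot fit $\tilde g\in\mathcal G$, and take the supremum in (4.4) over $\mathcal G$. We assume that this supremum is measurable.

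**Proposition 6.1.** *Theorem 4.3 holds for every such class. Suppose further that $\mathcal G$ is uniformly bounded, and that its sup-norm entropy at radius $u$ is $O(u^{-a})$ with $0<a<2$. Fix $\Lambda$ and $P$, take $f=0$ and a deterministic $\tau\to\infty$, and let $q,r$ converge as in Theorem 4.4. Then (4.5) holds whenever*

$$\tau\big\{n^{-2/(2+a)}+\|\tilde g-g_0\|_2^2\big\}+\|r-\rho_q\|_2^2/\tau=o_P(n^{-1/2}).$$

With accurate $q$, this matches the limit of Dorn, Guo and Kallus to first order and adds finite-sample coverage.

## 7. Discussion

### 7.1. Related Work

Validity for an arbitrary $q$ is weak duality. It is used by Dorn and Guo (2023), Dorn, Guo and Kallus (2025), and more generally by Ji, Lei and Spector (2023). Recent one-sided limits for neighboring sensitivity models are also asymptotic (Bücker, 2026; Olivas-Martinez and Tchetgen Tchetgen, 2026). Rosenbaum's (2002) analysis is exact in finite samples, but concerns exactly matched designs and sharp null hypotheses.

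With known propensity scores, finite-sample IPW bounds are standard in off-policy evaluation (Thomas, Theocharous and Ghavamzadeh, 2015; Waudby-Smith et al., 2024). Romano and Wolf (2000) combined finite-sample coverage with efficiency for a bounded mean. The first two terms of (4.4) are Rubin's (1981) Bayesian bootstrap with an added support point, as in Gaffke (2005) and Learned-Miller and Thomas (2019).

Comparing a maximized likelihood with a held-out fit is the idea behind universal inference (Wasserman, Ramdas and Balakrishnan, 2020). One could use it to build a confidence set for $\beta_0$ and then maximize over that set, following Berger and Boos (1994). Placing the likelihood ratio inside the score spends none of $\alpha$ on $\beta_0$ and keeps the computation concave.

The irregularity of IPW under weak overlap is studied by Khan and Tamer (2010) and Ma and Wang (2020). Worst-case imputation on a trimmed region appears in Susmann, McClean and Díaz (2025). Su et al. (2023) show that logistic IPW can have non-negligible bias once $d$ exceeds $\sqrt N$. Theorem 4.3 remains valid in that regime.

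### 7.2. Limitations

We allow either misspecification or unrestricted covariates. No method can allow both and still converge to the sharp set.

**Proposition 7.1.** *Let $\Lambda>1$ and $d=1$. Suppose that $U'$ has coverage at least $1-\alpha/2$ in Model II simultaneously for all bounded sets $\mathscr X$. Then there are a correctly specified law and $\epsilon_0>0$, neither depending on $N$, such that $\mathbb P(U'\ge\psi^++\epsilon_0)\ge1-\alpha/2$ for every $N$.*

Our upper bounds on length are asymptotic and hold the law of $(A,X)$ fixed. Full efficiency uses a vanishing pilot fraction, whereas Theorem 4.6(a) uses a fixed one. We have not optimized the constants or studied the method numerically. In small samples the interval may be considerably wider than the asymptotic ones.

## Appendix A. Proofs

Write $D_i=E_i/\sum_{j=0}^nE_j$, with independent standard exponentials $E_j$. Stochastic orders refer to the joint law of the data and the weights. Let $\mathbb E_{\beta_0}$ denote expectation when $X$ has its true law and $A\mid X$ has law $p$.

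### A.1. Proof of Proposition 3.2

By (3.2), every $F$ in the model satisfies

$$\mu=\mathbb E[AY+(1-A)q+Ao\exp(h)(Y-q)]\le\Psi(q).$$

The identified function $\theta=\mathbb P(A=0\mid X)/\{o\,\mathbb P(A=1\mid X)\}$ equals $\mathbb E[\exp(h)\mid X,A=1]$. It therefore lies in $[1/\Lambda,\Lambda]$.

The case $\Lambda=1$ is immediate. Otherwise, let $q(x)\in[0,1]$ be a respondent quantile at level $(\Lambda-\theta)/(\Lambda-1/\Lambda)$. Set $h^*=\log\Lambda$ above $q$ and $h^*=-\log\Lambda$ below $q$. Choose an intermediate value at $q$ so that $\mathbb E[\exp(h^*)\mid X,A=1]=\theta$.

Give the nonrespondents' outcome the conditional density $\exp(h^*)/\theta$ relative to that of the respondents. The resulting law induces $P$, satisfies (3.1), and has $\mu=\Psi(q)$. In Model I, $\theta=1$ and the level is $\Lambda/(1+\Lambda)$. ∎

### A.2. Proof of Proposition 4.2

The bounds on $W$ and $w$ give $V\le1+\tau/2+3\tau c/2\le M$.

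*Step 1: the oracle score.* By (3.2) and $Y\le1$,

$$\begin{aligned}\mu&=\mathbb E[AY+(1-A)\{(1-\kappa)Y+\kappa q\}+A\kappa o\exp(h)(Y-q)]\\&\le\mathbb E[AY+(1-A)(1-\kappa+\kappa q)+A\kappa o(T_q-q)].\end{aligned}\tag{A.1}$$

Subtracting the last integrand from $W^\circ$ leaves $\kappa(r-q)(1-A-Ao)+f(A-e)$. In Model I this has conditional mean zero given $X$. In Model II it has mean zero because $r=q$ and $f$ is linear. Thus the right side of (A.1) equals $\mathbb EW^\circ$. Since $F$ was any law inducing $P$, we get $\mathbb EW^\circ\ge\psi^+$.

*Step 2: a pointwise inequality.* Put $\ell=\log(p/\tilde p)$, $\ell_c=\min(\ell,c)$ and $k_c=\tilde p/p-1+\ell_c$. We claim that for $2\le c\le\infty$,

$$0\le\tilde p\,(p/\tilde p-1-\ell_c)\le k_c.\tag{A.2}$$

The left inequality follows from $\exp(\ell)\ge1+\ell$. For the right one there are three cases.

- If $\ell\le0$, use $\tilde p\le1$ and $k_c-(p/\tilde p-1-\ell)=2(\sinh|\ell|-|\ell|)\ge0$.
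- If $0<\ell\le c$, use $\tilde p\le\exp(-\ell)$. The claim then reduces to $\tanh(\ell/2)\le\ell/2$.
- If $\ell>c$, the middle expression is at most $p\le1$, while $k_c\ge c-1\ge1$.

Next, $J_1(\tilde p/p-1)=A\kappa(T_q-r)(o-\tilde o)$ and $J_2(p/\tilde p-1)=f(e-\tilde e)$. Hence

$$W-W^\circ=(J_1+J_2)\ell_c-J_1k_c+J_2(p/\tilde p-1-\ell_c).$$

Since $|J_2|=\tilde p|f|$, inequality (A.2) yields

$$\big|W-W^\circ-(J_1+J_2)\ell_c\big|\le(|J_1|+|f|)k_c\le\frac{\tau}{2\Gamma}k_c.\tag{A.3}$$

In particular, $V-W^\circ\ge\tau\ell_c-\tau k_c/(2\Gamma)$.

*Step 3: expectations.* We have $\mathbb E_{\beta_0}[\tilde p/p]=1$. Therefore $\ell_c$ is integrable and $\mathbb E_{\beta_0}k_c=\mathbb E_{\beta_0}\ell_c$.

Also $\mathbb E\ell_c=\mathbb E_{\beta_0}\ell_c$. This is immediate in Model I. In Model II, $\ell\le\log(1/\tilde p)\le c$, so $\ell_c=\ell$. Moreover, $\ell$ is $A(\beta_0-\tilde\beta)'X$ plus a function of $X$, so the equation defining $\beta_0$ gives the equality.

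Finally, $k_c\ge0$ and (3.2) give $\mathbb Ek_c\le\Gamma\,\mathbb E_{\beta_0}k_c$. Thus

$$\mathbb E(V-W^\circ)\ge\tfrac\tau2\,\mathbb E_{\beta_0}k_c\ge0.\qquad∎$$

### A.3. An Upper Bound for the Replicate

Put $\delta(x)=(\tilde\beta-\beta_0)'x$. Under Assumption 1, $\mathbb E\delta^2=O_P(1/m)$. Where $|\delta|\le1$, we have $1/3\le\tilde e/e\le3$. For any centered, square-integrable $u$ determined by the pilot,

$$\mathbb E\Big\|\sum_{i=1}^nD_iu(Z_i)\Big\|^2\le\frac2n\,\mathbb E\|u\|^2,\tag{A.4}$$

because $\mathbb ED_i^2=2/\{(n+1)(n+2)\}$.

**Lemma A.1.** *If Assumption 1 holds and $\zeta=O_P(1)$, then*

$$R^*\le\Psi(q)+\sum_{i=1}^nD_i(W_i-\mathbb EW)+O_P\Big(\frac\tau m+\frac{\zeta^2}\tau\Big).\tag{A.5}$$

*Here $\Lambda$ and the conditional law of $Y$ may depend on $n$.*

*Proof.* We bound the effects of trimming, of plugging in $\tilde e$, and of the refit.

*Trimming.* We have $T_q-q\ge-1/\Lambda$ and $\mathbb E[Ao\mid X]\le\Lambda$. Comparing the right side of (A.1) with $\Psi(q)$ gives

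$$\mathbb EW^\circ\le\Psi(q)+2\,\mathbb E(1-\kappa).$$

The set $\{\kappa=0\}$ is a half-space, possibly trivial, containing at most $\tau$ pilot units. Uniformly over half-spaces, probability is at most twice the empirical frequency plus $O_P(\log m/m)$. This is the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Section 5.1). Since $\tau\ge\log n$, it follows that $\mathbb E(1-\kappa)=O_P(\tau/m)$.

*Plug-in error.* Let

$$g=\mathbb E[(J_1+J_2)(A-\tilde e)X]=\mathbb E[\{A\kappa\tilde o(T_q-r)+\tilde e(1-\tilde e)f\}X].$$

Replacing $(\tilde o,\tilde e)$ by $(o,e)$ changes the expression in braces by at most $(|J_1|/e+|f|)\,|\tilde e-e|$. By (3.2), the conditional mean of this bound given $X$ is at most $\tau|\delta|$. Hence $\|g\|\le\zeta+O_P(\tau/\sqrt m)$.

Taylor's theorem gives $|\ell+(A-\tilde e)\delta|\le\delta^2/8$ and $\mathbb E_{\beta_0}\ell\le\mathbb E\delta^2/8$. Applying (A.3) with $c=\infty$, we obtain

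$$|\mathbb EW-\mathbb EW^\circ|\le\|g\|\,\|\tilde\beta-\beta_0\|+\tau\,\mathbb E\delta^2=O_P\Big(\frac{\zeta}{\sqrt m}+\frac\tau m\Big).$$

Note that $\zeta/\sqrt m\le\zeta^2/\tau+\tau/m$.

*The refit.* The objective in (4.4) is concave and vanishes at $\tilde\beta$. Its gradient there is $G=\sum_iD_iw_i(A_i-\tilde e_i)X_i$. We have

$$\mathbb E[w(A-\tilde e)X]=\tau\,\mathbb E[(e-\tilde e)X]-g.$$

Together with (A.4) and $m\le n$, this gives $\|G\|=O_P(\zeta+\tau/\sqrt m)=o_P(\tau)$.

Choose $b$ such that $\mathbb E[XX'1\{\|X\|\le b\}]$ is nonsingular. In the negative Hessian, keep only the terms with $\|X_i\|\le b$, and use $w\ge\tau/2$. This shows that, with probability tending to one, the negative Hessian is at least $c_0\tau I$ on the unit ball around $\tilde\beta$, for a constant $c_0>0$.

When $\|G\|<c_0\tau/2$, the objective is negative on the boundary of that ball. By concavity, its global supremum is then at most $\|G\|^2/(2c_0\tau)=O_P(\zeta^2/\tau+\tau/m)$.

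Finally, $c=O_P(1)$, so $D_0(M-\mathbb EW)=O_P(\tau/n)$. Adding these bounds proves (A.5). ∎

We will also need to bound $\tau$. The number of pilot units trimmed at a grid value $\tau'$ is at most

$$\#\{i:\tau'e(X_i)<12\Gamma\Lambda\}+\sum_{i\in\text{pilot}}\delta(X_i)^2.\tag{A.6}$$

The last sum is at most $\|\tilde\beta-\beta_0\|^2\sum_i\|X_i\|^2=O_P(1)$.

### A.4. Proof of Theorem 4.4

Fix $\eta>0$. Since $\tau_0=o(m/\sqrt n)$, for large $n$ there is a grid value $\tau'\in[\eta m/\sqrt n,\,2\eta m/\sqrt n]$.

As $t\downarrow0$, the probability $\mathbb P(e<t)$ is $o\{t/\log(1/t)\}$ in case 1 and $o(t)$ in case 2. In both cases, the first term of (A.6) has mean $o(\tau')$. Thus $\tau\le\tau'$ with probability tending to one. As $\eta$ was arbitrary,

$$\tau/m=o_P(n^{-1/2}),\qquad\tau^2/m=o_P(1).$$

Also $\zeta^2/\tau\le\zeta^2/\tau_0=o_P(n^{-1/2})$.

We next show that $\|W-\mathbb EW-\varphi\|_2=o_P(1)$. Only the term $A\kappa\tilde o(T_q-r)$ needs comment. Its second moment on $\{|\delta|>1\}$ is at most $\tau^2\,\mathbb E\delta^2=o_P(1)$. On $\{|\delta|\le1\}$ it is bounded by $3\Lambda A/e$, which is square integrable by (3.2). It converges in measure to $Ao(T_{\bar q}-\bar r)$, because $\tau\to\infty$ and $T_q$ is Lipschitz in $q$. Dominated convergence along subsequences proves the claim.

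Now (A.4) and (A.5) give

$$R^*\le\Psi(q)+\frac1n\sum_i\varphi(Z_i)+\frac1n\sum_i(E_i-1)\varphi(Z_i)+o_P(n^{-1/2}).\tag{A.7}$$

By Markov's inequality, the remainder is also negligible under $\mathbb P^*$, in probability. Given the data, $n^{-1/2}\sum_i(E_i-1)\varphi(Z_i)$ converges in law to $N(0,s^2)$ by the multiplier central limit theorem. Taking quantiles proves (4.5). ∎

### A.5. Proof of Theorem 4.5

Rearranging the definition of $\varphi^*$ gives

$$\varphi^*=\{e\nu+(1-e)\rho^*-\psi^+\}-\gamma^{*\prime}X(A-e)+A\{Y-\nu+o(T_{q^*}-\rho^*)\}.$$

Consider scores $S=S_1(X)+b'X(A-e)+AS_2(X,Y)$, where $S_1$ and $S_2$ are bounded, $\mathbb ES_1=0$, and $\mathbb E[S_2\mid X,A=1]=0$. Such scores approximate $\varphi^*$ in $L^2(P)$: multiply its last term by $1\{o\le K\}$ and let $K\to\infty$.

Define $P_\epsilon$ by tilting the law of $X$ by $1+\epsilon S_1$, replacing $\beta_0$ by $\beta_0+\epsilon b$, and tilting the respondents' outcome law by $1+\epsilon S_2$. These are observed laws of Model I. Since $\mathbb E\|X\|^2<\infty$, the path is differentiable in quadratic mean with score $S$.

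Along the path, $\rho^*(x)$ becomes

$$\min_{q\in[0,1]}\mathbb E[(1+\epsilon S_2)T_q\mid X=x,A=1].$$

By uniqueness of $q^*(x)$, its derivative at zero is $\mathbb E[S_2T_{q^*}\mid X=x,A=1]$. (If $\Lambda=1$, then $T_q=Y$ and this is immediate.) The difference quotients are bounded by $\Lambda\|S_2\|_\infty$. Differentiating $\psi^+=\mathbb E[e\nu+(1-e)\rho^*]$ by dominated convergence gives

$$\psi^+(P_\epsilon)=\psi^+(P)+\epsilon\,\mathbb E[\varphi^*S]+o(\epsilon).$$

Take $S$ with $\mathbb E[\varphi^*S]>0$, take $t'>t$, and set $\epsilon=t'/(\sqrt N\,\mathbb E[\varphi^*S])$. By validity and Proposition 3.2, the event $\{\sqrt N(U'-\psi^+(P))\ge t\}$ has probability at least $1-\alpha/2$ under $P_\epsilon^N$ for large $N$.

Local asymptotic normality and the Neyman–Pearson lemma bound its probability under $P^N$ from below by

$$\Phi\big(z-t'\|S\|_2/\mathbb E[\varphi^*S]\big)-o(1).$$

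Let $S\to\varphi^*$ and $t'\downarrow t$. Attainment follows from (4.5), the central limit theorem and $n/N\to1$. ∎

### A.6. Proof of Theorem 4.6

Equation (4.6) implies

$$\omega\ge N^{-1/2},\qquad\mathbb P\{e<\Lambda/(N\omega)\}\le\omega,\qquad\mathbb E\min(\Lambda/e,N\omega)=N\omega^2.$$

*(a)* For $K\ge12$, take a grid value $\tau'\in[KN\omega,2KN\omega]$. The first term of (A.6) has mean at most $N\omega$. Hence $\mathbb P(\tau>\tau')\le2/K+o(1)$, and so $\tau=O_P(N\omega)$.

The bounds on $\rho_q$ and $f$ give $\zeta=O_P(1)$. Under either choice of $\tau_0$, the remainder in (A.5) is therefore $O_P(\omega)$.

It remains to bound the variance of $W$. We have $\mathbb E[(T_q-r)^2\mid X,A=1]\le\Lambda\rho_q+1$. Splitting according to whether $|\delta|\le1$ gives

$$\mathbb EW^2\le O_P(1)\{1+\mathbb E\min(\Lambda/e,\tau)+\tau^2\,\mathbb E\delta^2\}.$$

Here $\mathbb E\min(\Lambda/e,\tau)\le\max(N\omega^2,\tau\omega)$, so $\mathbb EW^2=O_P(N\omega^2)$. By (A.4) and (A.5), $R^*\le\Psi(q)+O_P(\omega)$. Finally,

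$$\mathbb P\{U>\Psi(q)+K\omega\}\le\frac2\alpha\,\mathbb P\{R^*>\Psi(q)+K\omega\}.$$

*(b)* Put $t(x)=\min\{\Lambda/(N\omega e(x)),1\}$. Then $\mathbb Et=\omega$ and $\mathbb E[et^2]\le\Lambda/N$.

Define $P'$ by tilting the respondents' outcome law by $1+\eta't(x)\{y-\nu(x)\}$. Take $\eta'=\eta$ in the Bernoulli case and $\eta'=\eta/\sqrt\Lambda$ in the general case. In both cases,

$$\chi^2(P',P)=\eta'^2\,\mathbb E[et^2\,\mathrm{Var}(Y\mid X,A=1)]\le\frac{\eta^2}{4N}.$$

By Pinsker's inequality, the product laws are within $\eta$ in total variation. Validity at $P'$ then gives $\mathbb P\{U'\ge\psi^+(P')\}\ge1-\alpha/2-\eta$ under $P$.

In the Bernoulli case, both success probabilities are at most $1/(2\Lambda)$. Thus $q^*=0$ and $\rho^*=\Lambda\nu$ under both laws, and

$$\psi^+(P')-\psi^+(P)\ge\tfrac3{16}\eta\,\mathbb E[(1-e)t]\ge\tfrac3{16}\eta\,\mathbb P(A=0)\,\omega.$$

The last step holds because $1-e$ and $t$ are both nonincreasing functions of $e$.

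In the general case, $T_q-y/\Lambda$ is nondecreasing in $y$, and the tilt is increasing in $y$. So every $\rho_q$, and hence $\rho^*$, increases by at least $1/\Lambda$ times the increase in $\nu$. This gives $\psi^+(P')-\psi^+(P)\ge\eta'v_0\omega/\Lambda$. ∎

### A.7. Proof of Proposition 6.1

The coverage proof in Model I never uses linearity of the logit. This gives the first claim.

For the second, put $\epsilon_n=n^{-1/(2+a)}$, $\epsilon=\epsilon_n+\|\tilde g-g_0\|_2$ and $\xi=\|r-\rho_q\|_2$. Eventually $\kappa\equiv1$, and then

$$|\mathbb EW-\Psi(q)|=|\mathbb E[(e-\tilde e)(\rho_q-r)/\tilde e]|\le C\epsilon\xi.$$

Let $\ell_g=\log(p_g/\tilde p)$. We have $\mathbb E[w(A-\tilde e)\mid X]=\tau(e-\tilde e)-e\tilde o(\rho_q-r)$. The log-likelihood is strongly concave in bounded logits, so

$$\mathbb E[w\ell_g]\le C(\tau\epsilon+\xi)\|g-\tilde g\|_2-2c_0\tau\|g-\tilde g\|_2^2.$$

Put $\mathbb G(g)=\tau^{-1}\{n^{-1}\sum_iE_iw_i\ell_g(Z_i)-\mathbb E[w\ell_g]\}$. We use Lemma 3.4.3 of van der Vaart and Wellner (1996). For a class of Bernstein norm at most $t$ and bracketing integral $I(t)$, it bounds the expected supremum of the centered empirical mean by $Cn^{-1/2}I(t)\{1+I(t)/(t^2\sqrt n)\}$.

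If $|u|\le1/2$, the Bernstein norm of $E_1u(Z)$ is at most $2\|u\|_2$. The functions $w\ell_g/\tau$ are uniformly bounded and Lipschitz in $g(X)$. After a constant rescaling, we may therefore take $I(t)\le Ct^{1-a/2}$. Hence

$$\mathbb E\sup_{\|g-\tilde g\|_2\le t}|\mathbb G(g)|\le Cn^{-1/2}t^{1-a/2}\qquad(t\ge\epsilon_n).$$

Apply Markov's inequality on dyadic shells. The probability that $|\mathbb G(g)|>c_0\|g-\tilde g\|_2^2+K\epsilon_n^2$ for some $g$ is at most

$$C\sum_{j\ge0}\frac{2^{j(1-a/2)}}{4^j+K},$$

which tends to zero as $K\to\infty$.

Since $n/\sum_jE_j\to1$, the refit term is $O_P(\tau\epsilon^2+\xi^2/\tau)$. The plug-in error and $D_0M$ are also of at most this order, which is $o_P(n^{-1/2})$ by assumption. The scores are uniformly bounded and converge in $L^2(P)$. Thus (A.7) holds, and (4.5) follows. ∎

### A.8. Proof of Proposition 7.1

Under $P$, let $X\equiv1$ and $\beta_0=\frac12\log\Lambda$, and write $\pi=\mathbb P(A=1)$. Let the respondents' outcome be Bernoulli with mean

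$$\nu=\frac{\Lambda^{-1/2}-\Lambda^{-1}}{2(\Lambda-\Lambda^{-1})}.$$

Under $P_\epsilon$, keep the law of $(A,AY)$. Let $X$ be independent of it, equal to $1$ with probability $1-\epsilon$ and to $-(1-\epsilon)/\epsilon$ otherwise. Then $\mathbb EX=0$, so $\beta_0(P_\epsilon)=0$. The function $\theta$ of Appendix A.1 equals $\Lambda^{-1/2}$, so $P_\epsilon$ is an observed law of Model II.

Under both laws, $q=0$ is the quantile used in Appendix A.1. Therefore

$$\psi^+(P)=\pi\nu(1+\sqrt\Lambda),\qquad\psi^+(P_\epsilon)=\pi\nu(1+\Lambda).$$

For fixed $N$, $P_\epsilon^N\to P^N$ in total variation as $\epsilon\to0$. Coverage under $P_\epsilon$ gives the claim with $\epsilon_0=\pi\nu(\Lambda-\sqrt\Lambda)$. ∎

## Appendix B. Proof of Lemma 4.1

This appendix follows the chain argument of Vlassis and Thomas (2026), and we claim no novelty for it.

*Reduction.* The case $v=M$ is trivial. Otherwise put $\xi_i=(v-V_i)/(M-v)$. These variables have mean zero and are at least $-1$, and $K=\mathbb P^*(E_0\ge\sum_i\xi_iE_i)$.

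Every mean-zero law is a mixture of mean-zero laws on at most two points of its support. Condition on the mixing variables and discard coordinates that vanish identically. We may then assume that the $\xi_i$ are independent, with

$$\xi_i\in\{-a_i,b_i\},\qquad\mathbb P(\xi_i=b_i)=\frac{a_i}{a_i+b_i},\qquad1\ge a_1\ge\dots\ge a_n>0,\quad b_i>0.$$

For $S\subseteq[k]$, put $G_k(S)=E_0+\sum_{i\in[k]\setminus S}a_iE_i-\sum_{i\in S}b_iE_i$. Given a maximal chain $\emptyset=C_0\subset\dots\subset C_k=[k]$, its *chain law* gives the collection $\{C_j,\dots,C_k\}$ mass $\mathbb P\{G_k(C_j)\ge0\}$.

For $k=n$, the event $\{K\le u\}$ is increasing in $S$ and has mass at most $u$ under every chain law. It therefore suffices to show that the law of $\{i\le k:\xi_i=b_i\}$ is stochastically dominated by a mixture of chain laws. We use induction on $k$. The case $k=0$ is trivial.

For the induction step, put $a=a_{k+1}$, $b=b_{k+1}$ and $\pi=a/(a+b)$. It is enough to dominate the product of one chain law with an independent Bernoulli$(\pi)$ coordinate.

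*Two facts.* Let $E,E'$ be fresh standard exponentials. First, sums of independent signed exponentials have log-concave densities, and adding such a sum preserves the likelihood ratio order (Shaked and Shanthikumar, 2007, Section 1.C). Second, for such a sum $G$ and $s,t>0$, direct integration gives

$$\begin{aligned}\mathbb P(G+sE\ge0)-\mathbb P(G\ge0)&=s\,f_{G+sE}(0),\\ \mathbb P(G+sE\ge0)-\mathbb P(G-tE\ge0)&=(s+t)\,f_{G+sE-tE'}(0),\end{aligned}\tag{B.1}$$

where $f_Q$ denotes the density of $Q$.

*Insertion probabilities.* Write $G_j=G_k(C_j)$ and

$$F_j=\mathbb P(G_j\ge0),\quad F_j^+=\mathbb P(G_j+aE\ge0),\quad F_j^-=\mathbb P(G_j-bE\ge0),\quad\theta_j=\frac{F_j-F_j^-}{F_j^+-F_j^-}.$$

Set all four quantities to zero at $j=k+1$. We have

$$F_j-F_j^-=\mathbb E[\exp(-G_j/b);\,G_j\ge0]>0,\qquad F_j^+-F_j=\mathbb E[\exp(G_j/a);\,G_j<0].$$

The variables $G_j$ decrease in likelihood ratio order, so $1=\theta_0\ge\theta_1\ge\dots\ge\theta_{k+1}=0$. We claim that

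$$(1-\theta_{j+1})(F_j^--F_{j+1}^-)\ge\pi(F_j-F_{j+1})\qquad(0\le j\le k).\tag{B.2}$$

For $j=k$, the memoryless property gives $F_k^-=F_k/(1+b)$. This is at least $\pi F_k$ because $a\le1$.

For $j<k$, let $i$ be the element of $C_{j+1}\setminus C_j$. Let $f_1$ and $f_2$ be the densities of $G_{j+1}+a_iE$ and $G_{j+1}+aE$. By (B.1),

$$F_j-F_{j+1}=(a_i+b_i)f_1(0),\qquad F_j^--F_{j+1}^-=(a_i+b_i)\,\mathbb Ef_1(bE'),\qquad1-\theta_{j+1}=\frac{\pi f_2(0)}{\mathbb Ef_2(bE')}.$$

Since $a_i\ge a$, the likelihood ratio order gives $f_1(t)f_2(0)\ge f_1(0)f_2(t)$ for $t\ge0$. This proves (B.2).

*The dominating mixture.* Draw $I\in\{0,\dots,k\}$ with $\mathbb P(I\ge j)=\theta_j$, and use the chain

$$C_0,\dots,C_I,\;C_I\cup\{k+1\},\dots,C_k\cup\{k+1\}.$$

Under the resulting mixture of chain laws, the event $\{S\supseteq C_j\}$ has mass $\theta_jF_j^++(1-\theta_j)F_j^-=F_j$. Each pair $\{C_j,\,C_j\cup\{k+1\}\}$ therefore has the same mass as under the product law.

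The larger set of the pair has mass equal to the left side of (B.2) under the mixture, and to the right side under the product law. So the mixture dominates, which completes the induction. ∎
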